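# Low Rank Sequential Multipliers in Convex Semidefinite Programming: a Jump in Growth at the Barvinok-Pataki Bound

Claude

*Autonomous unpublished manuscript*

Optimality in a convex semidefinite program with $m$ variables and matrices of order $n$ can always be certified by a sequence of approximate multipliers. We study the cost of requiring them to have rank at most $r$. For a linear objective that admits such a sequence, the least trace needed for accuracy $\varepsilon$ has order $\varepsilon^{-\gamma}$. If $m<\binom{r+2}{2}$, then $\gamma$ is bounded independently of $n$. We prove that for every fixed $m\ge\binom{r+2}{2}$ and large $n$, the largest $\gamma$ lies between constant multiples of $n^{m-2}$ and $n^m$. The lower bound comes from programs that have an exact multiplier of rank $r+1$. If $m$ is unrestricted, $n$ is large and $r\le n/2$, the largest $\gamma$ is $2^{\Theta(rn)}$.

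## 1. Introduction

The sequential Pshenichnyi-Rockafellar Lemma of Jeyakumar and Wu [9] gives a qualification free description of the minimizers of

$$(SDP)\qquad \text{Minimize } f(x)\quad\text{subject to}\quad F(x):=F_0+\sum_{i=1}^m x_iF_i\succeq0 .$$

Here $f$ is proper, lower semi-continuous and convex, and the $F_i$ are symmetric matrices of order $n$. Put $\hat F^*(Z)=(Tr[ZF_i])_{i=1}^m$. By [9, Theorem 4.2], a feasible $a\in\operatorname{dom}f$ is optimal exactly when there are $\varepsilon_k\downarrow0$, $u_k\in\partial_{\varepsilon_k}f(a)$ and $Z_k\succeq0$ with

$$u_k-\hat F^*(Z_k)\to0,\qquad Tr[Z_kF(a)]\to0. \tag{1}$$

Related conditions appear in [3, 8].

Condition (1) restricts neither the rank nor the size of $Z_k$. Both matter when $Z_k$ is represented by a thin factor, as in the method of Burer and Monteiro [4], and the two can conflict. Example 4.1 is a program in three variables that has an exact multiplier of rank two. It also satisfies (1) with matrices of rank one, but these need trace of order $\varepsilon^{-(n-3)}$ to reach accuracy $\varepsilon$.

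Our aim is to find how far (1) can be strengthened by a rank restriction. For linear $f$, let $\gamma_r$ be the growth exponent of the smallest approximate multipliers of rank at most $r$. Let $\Gamma(m,n,r)$ be the supremum of its finite values over programs of the given size. Precise definitions are in Section 2. We prove the following.

**(A)** If $m<\binom{r+2}{2}$, the rank restriction costs only a factor two in accuracy and in trace, for every $f$. Moreover, $\Gamma(m,n,r)<2^{m+1}$ for all $n$.

**(B)** If $m\ge\binom{r+2}{2}$, there is $c_m>0$ such that, for all large $n$,
$$c_m\,n^{m-2}\le\Gamma(m,n,r)\le (rn)^m .$$

**(C)** If $n\ge18$, $r\le n/2$ and $m\ge2rn$, then
$$2^{rn/48}\le\Gamma(m,n,r)\le3^{rn}.$$

Thus one additional variable changes the worst exponent from a constant to at least $c_mn^{m-2}$. The programs used for (B) even satisfy the closed cone qualification considered in [9].

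The lower bounds in (B) and (C) are the main results. Statement (A) follows quickly from the rank bound of Barvinok [1] and Pataki [13] and the error bound of Sturm [17]; see [12, 15] for later work on that error bound. Sturm's bound also shows that, without a rank restriction, the exponent is below $2^{\min\{m+1,n-1\}}$. The classical examples of large solutions [14, 17] rest on repeated squaring and have exponents of this kind. We know of no earlier lower bound that exceeds them under a rank restriction. Waldspurger and Waters [18] showed that the Barvinok-Pataki rank is essentially sharp for a different property, the absence of spurious second-order critical points. Our upper bound follows the usual deformation method [7], and bounds of the form $n^{O(m)}$ are familiar for systems of $m$ quadrics [5].

## 2. Preliminaries

We write $S_n$ for the symmetric matrices of order $n$, $|\cdot|$ for the Euclidean or Frobenius norm, and $A$ for the feasible set of (SDP). Throughout, $r\ge1$. The relation $g\asymp h$ means that $g/h$ stays between positive constants in the limit considered. A matrix $Z\succeq0$ has rank at most $r$ exactly when it is the Gram matrix of vectors in $\mathbb R^r$. In particular, any finite family of such matrices forms the diagonal blocks of a single such matrix.

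Let $a$ be a minimizer. An **$\varepsilon$-multiplier** is a matrix $Z\succeq0$ such that

$$Tr[ZF(a)]\le\varepsilon\quad\text{and}\quad |u-\hat F^*(Z)|\le\varepsilon\ \text{ for some }u\in\partial_\varepsilon f(a).$$

It is **exact** if $\varepsilon=0$. Let $\rho_r(\varepsilon)$ be the infimum of $Tr[Z]$ over the $\varepsilon$-multipliers of rank at most $r$, with $\inf\emptyset=+\infty$.

Suppose that $f(x)=c^Tx$. Then $\partial_\varepsilon f(a)=\{c\}$, and $\rho_r$ is nonincreasing and semialgebraic. If $c\ne0$ and $\rho_r$ is finite on $(0,\infty)$, its Puiseux expansion gives
$$\rho_r(\varepsilon)\asymp\varepsilon^{-\gamma_r}\quad(\varepsilon\downarrow0)$$
for a rational $\gamma_r\ge0$, the **growth exponent**. We set $\gamma_r=0$ if $c=0$, and $\gamma_r=+\infty$ if $\rho_r(\varepsilon)=+\infty$ for some $\varepsilon>0$. Invertible affine changes of $x$ preserve $\gamma_r$.

The number $\Gamma(m,n,r)$ is the supremum of the finite $\gamma_r$ over all programs with a linear objective, $m$ variables and order $n$, and over their minimizers. Padding with zeros shows that it is nondecreasing in $m$ and $n$.

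The qualification mentioned above is closedness of the cone
$$B=\{(-\hat F^*(Z),\,Tr[ZF_0]+\delta)\mid Z\succeq0,\ \delta\ge0\}.$$

We use three known results.

**Proposition 2.1 (Barvinok [1], Pataki [13]).** *If an extreme point of $\{Z\succeq0\mid\hat F^*(Z)=u\}$ has rank $k$, then $\binom{k+1}{2}\le m$.*

**Proposition 2.2 (Sturm [17]).** *Let $A\neq\emptyset$, $d=\min\{m+1,n-1\}$ and $\nu(x)=\max\{0,-\lambda_{\min}(F(x))\}$. On each bounded set, $\operatorname{dist}(x,A)\le C\nu(x)^{2^{-d}}$ for some constant $C$.*

**Proposition 2.3 (Discriminant of quadratic forms [2, 11]).** *Let $1\le j\le d$. There is a nonzero polynomial $\Delta(g_1,\dots,g_j)$ in the coefficients of $j$ quadratic forms in $d$ variables that vanishes whenever the forms have a common nonzero root at which their gradients are linearly dependent. Its degree in the coefficients of each form is $2^{j-1}\binom dj$.*

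## 3. Rank Reduction and Upper Bounds

We start with the range in which low rank costs almost nothing.

**Theorem 3.1.** *Let $f$ be proper, lower semi-continuous and convex, and let $m<\binom{r+2}{2}$. A point $a\in A\cap\operatorname{dom}f$ is a minimizer of (SDP) if and only if (1) holds with $\operatorname{rank}Z_k\le r$. In that case, $\rho_r(2\varepsilon)\le2\rho_n(\varepsilon)$ for all $\varepsilon>0$.*

*Proof.* By [9, Theorem 4.2], it suffices to prove the inequality. Let $Z\neq0$ be an $\varepsilon$-multiplier and put $W=F(a)/\varepsilon+I/Tr[Z]\succ0$. The minimizers of $Tr[WZ']$ over $\{Z'\succeq0\mid\hat F^*(Z')=\hat F^*(Z)\}$ form a nonempty compact face. An extreme point $Z'$ of this face has rank at most $r$, by Proposition 2.1. From $Tr[WZ']\le Tr[WZ]\le2$ we get $Tr[Z'F(a)]\le2\varepsilon$ and $Tr[Z']\le2Tr[Z]$. □

**Corollary 3.2.** *For linear $f$, we have $\gamma_n\le2^{\min\{m+1,n-1\}}-1$. If also $m<\binom{r+2}{2}$, then $\gamma_r=\gamma_n$.*

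*Proof.* Proposition 2.2 gives $c^T(x-a)\ge-C\nu(x)^{2^{-d}}$ for $|x-a|\le1$. For all $\nu\ge0$,
$$C\nu^{2^{-d}}\le\varepsilon+R\nu,\qquad\text{where } R=C^{2^d}\varepsilon^{1-2^d}.$$
Hence
$$\min_{|x-a|\le1}\ \max_{Z\succeq0,\ Tr[Z]\le R}\big(c^T(x-a)-Tr[ZF(x)]\big)\ge-\varepsilon .$$
By the minimax theorem, some such $Z$ satisfies $Tr[ZF(a)]+|c-\hat F^*(Z)|\le\varepsilon$. Thus $\rho_n(\varepsilon)\le R$. The last assertion follows from Theorem 3.1. □

This proves (A). The next bound holds for every rank.

**Theorem 3.3.** *For all $m,n,r$,*
$$\Gamma(m,n,r)\le\max_{1\le j\le m}2^{j-1}\binom{rn}{j}\le\min\{(rn)^m,\,3^{rn}\}.$$

*Proof.* Let $0<\gamma=\gamma_r<\infty$. We may take $c=(0,\dots,0,1)$. Write $Z=VV^T$ and regard $V\in\mathbb R^{n\times r}$ as a vector $z\in\mathbb R^d$, where $d=rn$. Then $Tr[Z]=|z|^2$, and $q_0(z)=Tr[ZF(a)]\ge0$ and $q_i(z)=Tr[ZF_i]$ are quadratic forms. For $L\ge1$, put
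$$\mu(L)=\max_{|z|=1}\Big(q_m(z)-Lq_0(z)-L\sum_{i=1}^{m-1}|q_i(z)|\Big).$$
At a $1/(4mL)$-multiplier, the expression in parentheses is at least $1/2$. In the other direction, a maximizer rescaled so that $q_m=1$ gives a $1/L$-multiplier of trace at most $1/\mu(L)$. Therefore
$$\frac1{2\rho_r(1/(4mL))}\le\mu(L)\le\frac1{\rho_r(1/L)},$$
and so $\mu(L)\asymp L^{-\gamma}$.

We next cover the graph of $\mu$ by algebraic curves. For this step, allow $q_0,\dots,q_m$ to be arbitrary real quadratic forms.

Assume first that $\Delta\ne0$ on every nonempty subfamily of $q_1,\dots,q_m$ with at most $d$ members. Given $L$ and a maximizer $z$, put
$$\sigma_i=\operatorname{sign}q_i(z)\quad(1\le i<m),\qquad J=\{i\mid\sigma_i=0\},\qquad g=q_0+\sum_{i<m}\sigma_iq_i .$$
The gradients $\nabla q_i(z)$, $i\in J$, are orthogonal to $z$, so any $d$ of them are dependent. Our assumption therefore gives $|J|<d$.

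The point $z$ locally maximizes $q_m-Lg-\mu(L)|\cdot|^2$ on $\{q_i=0,\ i\in J\}$, with value zero. By Lagrange's rule and Proposition 2.3, $(L,\mu(L))$ is a root of
$$p_\sigma(L,\mu)=\Delta\big(q_m-Lg-\mu|\cdot|^2,\ (q_i)_{i\in J}\big).$$
This polynomial is nonzero at $(0,0)$. Its degree is at most $2^{j-1}\binom dj$, where $j=|J|+1\le m$.

Arbitrary forms are limits of forms satisfying the assumption, and $\mu(L)$ is continuous in the forms. Normalize the coefficient vectors of the finitely many $p_\sigma$ and pass to a convergent subsequence. We obtain finitely many nonzero polynomials, with the same degree bounds, whose zero sets cover the graph of the original $\mu$.

One of them vanishes at $(L,\mu(L))$ along a sequence $L\to\infty$. Two of its monomials $L^i\mu^k$ and $L^{i'}\mu^{k'}$ must then have the same order. Hence $\gamma=(i-i')/(k-k')$, which is at most the degree. Finally, $2^{j-1}\binom dj\le\min\{d^j,3^d\}$. □

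## 4. Programs with a Fixed Number of Variables

The first case outside Theorem 3.1 is $r=1$, $m=3$. The following example shows that the exponent is already unbounded there.

**Example 4.1.** Let $N\ge1$ and $n=N+4$. Let $F_0,\dots,F_3$ be the matrices of the following forms in $(e,v,\eta,z_0,\dots,z_N)$:
$$q_0=\eta^2,\qquad q_1=e^2-\sum_{j=0}^Nz_j^2,$$
$$q_2=2ev-2\sum_{j=1}^Nz_{j-1}z_j,\qquad q_3=v^2-\sum_{j=0}^{N-1}z_j^2+2\eta z_0 .$$
For $f(x)=x_1+x_3$, the matrix $I_2\oplus0$ is an exact multiplier at $a=0$. For every real $t$,
$$t^2q_1-tq_2+q_3=(te-v)^2-\sigma^2+2\eta z_0, \tag{2}$$
where $\sigma\ge0$ and $\sigma^2=t^2z_0^2+\sum_{j=1}^N(tz_j-z_{j-1})^2$.

Consider a rank one $\varepsilon$-multiplier with $0<\varepsilon\le1/8$. Then $e\ne0$, and (2) with $t=v/e$ gives $\sigma^2+\frac12\le2\sqrt\varepsilon|z_0|$. Hence $z_0^2\ge1/(16\varepsilon)$, $\sigma\le\sqrt{2\varepsilon}|z_0|$ and $|t|\le\sqrt{2\varepsilon}$. By induction, $|z_j|\ge|z_{j-1}|/\sqrt{8\varepsilon}$. The trace is therefore at least $\frac12(8\varepsilon)^{-N-1}$.

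Conversely, take $0<t\le1$ and $z_j=t^{-j-1}$. Choose $e,v,\eta$ in turn so that $(q_1,q_2,q_3)=(1,0,1)$. Applying (2) at $v/e$ and at $t$ gives $0<2\eta z_0\le3$. So $q_0=O(t^2)$ and the trace is $O(t^{-2N-2})$. Thus $\gamma_1=n-3$.

We now turn to general $m\ge3$. Put $D=m-2$, write $x=(\tau,\xi)$ with $\xi=(\xi_0,\dots,\xi_D)$, and let
$$\Sigma=\{(1,\xi)\mid|\xi|=1\}.$$
We shall make each of the $D$ dimensions of this sphere contribute a factor of order $n$ to the exponent.

A **pencil** is a linear map $P$ from $\mathbb R^m$ to symmetric matrices. We say that $P$ **realizes** $\Psi:\Sigma\to S_k$ if, on $\Sigma$, the block left after deleting the first $k$ rows and columns is positive definite and has Schur complement $\Psi$. Then $p^T\Psi(x)p=\min_w(p,w)^TP(x)(p,w)$. Consequently, if $Z\succeq0$ has leading block $G\in S_k$, then
$$Tr[ZP(x)]\ge Tr[G\Psi(x)]\qquad(x\in\Sigma). \tag{3}$$
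For $\bar x\in\Sigma$, let $J$ be the linear map sending $p$ to the minimizing pair $(p,w)$ at $\bar x$. We call $JGJ^T$ the **lift of $G$ at $\bar x$**. It has the same rank as $G$, and it gives equality in (3) at $\bar x$.

Representing polynomials by Schur complements is a standard device; see [6]. We need a version with a definite block and with order linear in the degree.

**Lemma 4.2.** *Let $\Psi:\Sigma\to S_k$ be a sum of $T$ terms, each a constant symmetric matrix times a monomial in $\xi$ of degree at most $N$. Then $\Psi$ is realized by a pencil of order at most $k+2^mkTN$.*

*Proof.* Realizations can be added by sharing $p$ and keeping their variables $w$ separate. A matrix in $S_k$ is a sum of at most $k$ matrices $\pm vv^T$, and we may substitute $v^Tp$ into a scalar realization. Constants are realized by multiples of $\tau$. It thus suffices to realize $\pm\xi_{i_1}\cdots\xi_{i_d}$, where $1\le d\le N$, with at most $2^mN$ extra variables.

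Let $\mathcal E$ be the exterior algebra of $\mathbb R^{m-1}$, with its usual inner product and unit $\mathbf 1$. Let $U(\xi)$ be exterior multiplication by $\xi$ plus its adjoint. This operator is symmetric and linear in $\xi$, and it satisfies $U(\xi)^2=|\xi|^2I$ and $U(\xi)\mathbf 1=\xi$.

Take variables $s_0\in\mathbb R$, $g_j\in\mathbf 1^\perp$ and $w_j\in\mathcal E$, for $1\le j\le d$. Their total dimension is at most $2^mN$. Let $s_j$ be the coordinate of $w_j$ along the basis vector of $\mathbb R^{m-1}\subset\mathcal E$ with index $i_j$. Consider the positive definite form
$$s_0^2+\sum_{j=1}^d\Big(|g_j|^2+\tfrac43\big|w_j-\tfrac12U(\xi)(s_{j-1}\mathbf 1+g_j)\big|^2\Big).$$
On $\Sigma$ the operator $U(\xi)$ is orthogonal, so the expanded form is affine in $\xi$. Its matrix therefore agrees on $\Sigma$ with a pencil $H(x)$.

Fix $x\in\Sigma$ and give the variables the centered Gaussian law with covariance $H(x)^{-1}$. Then
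$$w_j=\tfrac12U(\xi)(s_{j-1}\mathbf 1+g_j)+\tfrac{\sqrt3}2g_j',$$
where $s_0$ and all $g_j,g_j'$ are independent and standard Gaussian. By induction, each $w_j$ is standard Gaussian, and $\mathbb E[s_0s_j]=\frac12\xi_{i_j}\mathbb E[s_0s_{j-1}]$. If $b$ is the coefficient vector of the linear form $s_0\mp s_d$, it follows that
$$b^TH(x)^{-1}b=2\mp2^{1-d}\xi_{i_1}\cdots\xi_{i_d}.$$
Hence the pencil
$$2^{d-1}\begin{pmatrix}2\tau&\tau b^T\\ \tau b&H(x)\end{pmatrix}$$
realizes $\pm\xi_{i_1}\cdots\xi_{i_d}$. □

The rank restriction enters through the next lemma. Below, $C_m$ denotes a constant depending only on $m$, whose value may increase from one statement to the next.

**Lemma 4.3.** *Let $m\ge\binom{r+2}{2}$ and $N\ge2$. There are $\kappa\in(0,\frac14]$ and a pencil $P_1$ of order at most $C_mN$ such that the functionals $\ell_Z(x)=Tr[ZP_1(x)]$, for $Z\succeq0$, have the following properties.*

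*(i) If $\operatorname{rank}Z\le r$, then $\ell_Z(x)\ge0$ for some $x\in\Sigma$.*

*(ii) If $\bar x=(1,\bar\xi)\in\Sigma$ satisfies*
$$\bar\xi_{j+1}=\kappa(1+\bar\xi_0)\bar\xi_j^{\,N}\qquad(1\le j<D), \tag{4}$$
*then $\ell_Z(\tau,\xi)=\bar\xi^T\xi-\tau$ for some $Z$ of rank $r$.*

*(iii) For some $Z$ of rank $r+1$, the functional $\ell_Z$ is negative on $\Sigma$.*

*Proof.* **Coordinates.** Put $k=m-\binom{r+2}{2}$. On the $m$-dimensional space $S_{r+1}\times\mathbb R^k$, consider
$$Q(\Lambda,\lambda)=T^2-|\Lambda|^2+2T\sum_i\lambda_i-|\lambda|^2,\qquad T=Tr[\Lambda].$$
Completing squares gives
$$Q=\Big(\frac r{r+1}+k\Big)T^2-\Big|\Lambda-\frac T{r+1}I\Big|^2-\sum_i(\lambda_i-T)^2 .$$
So $Q$ has signature $(1,m-1)$, and $K=\{Q=0,\ T>0\}$ is one half of its null cone. It contains $(zz^T,0)$ for every $z\ne0$.

Let $W$ consist of the pairs $(\Lambda,0)$ with $\Lambda$ supported on its leading $2\times2$ block. On $W$, the form $Q$ is twice the determinant of that block, and so has signature $(1,2)$. We may therefore identify $S_{r+1}\times\mathbb R^k$ linearly with $\mathbb R^m$ in such a way that
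$$Q=\tau^2-|\xi|^2,\qquad K=\{\tau=|\xi|>0\},\qquad W=\{\xi_2=\dots=\xi_D=0\}.$$
Every point of $K\cap W$ has the form $(zz^T,0)$. We write $Q(\cdot,\cdot)$ for the associated bilinear form, which is nonnegative on $K\times K$. Put $M(x)=\Lambda\oplus\operatorname{diag}(\lambda)$.

**The pencil.** Let $\tau_\pm=\tau\pm\xi_0$ and $X=(\xi_1,\dots,\xi_D)$, so that $Q=\tau_+\tau_--|X|^2$. With $h=(0,\xi_1^N,\dots,\xi_{D-1}^N)\in\mathbb R^D$, define on $\Sigma$
$$\Theta(\tau_+,X,\tau_-)=\big(\tau_+,\ X-\kappa\tau_+h,\ \tau_--2\kappa X^Th+\kappa^2\tau_+|h|^2\big).$$
For a fixed vector $h$, this formula is a linear isometry of $Q$, joined to the identity by decreasing $\kappa$ to zero. Hence $\Theta(\Sigma)\subset K$. The induced map on the sphere of rays of $K$ is homotopic to the identity, so it is onto. Thus $\Theta(\Sigma)$ meets every ray of $K$.

Write $\Theta(x)=x+\kappa\Theta_1(x)+\kappa^2\Theta_2(x)$. Each $\Theta_i$ involves $O(m)$ monomials of degree at most $2N+1$. By Lemma 4.2, there are pencils $R_i$ realizing $-M\circ\Theta_i$. Let $P_1(x)$ be the matrix of the form
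$$-p^TM(x)p+\kappa\,(p,w)^TR_1(x)(p,w)+\kappa^2(p,w')^TR_2(x)(p,w').$$
It realizes $-M\circ\Theta$ and has order at most $C_mN$. The minimizing $w,w'$ do not depend on $\kappa$, and they are $O(|p|)$ uniformly on $\Sigma$. Below, $m$ and $N$ are fixed and $\kappa$ is taken sufficiently small.

**(i)** The leading block of $Z$ of order $r+1$ has a null vector $z\neq0$. After rescaling $z$, there is $x\in\Sigma$ with $\Theta(x)=(zz^T,0)$. By (3), $\ell_Z(x)\ge0$.

**(ii)** By (4), $\Theta(\bar x)\in K\cap W$. So $\Theta(\bar x)$ is a positive multiple of $y=(zz^T,0)$ for some unit vector $z$. Choose $G\succeq0$ of order $r+1+k$ and rank $r$, with leading block $I-zz^T$ and remaining diagonal entries equal to one. Then $Tr[GM(x)]=Q(y,x)$ for all $x$. Let $Z$ be the lift of $G$ at $\bar x$.

The smooth function $\varphi(x)=Q(y,\Theta(x))$ is nonnegative on $\Sigma$ and vanishes at $\bar x$. By (3), the same is true of $\ell_Z+\varphi$. Hence $\ell_Z$ vanishes at $\bar x$ and on the tangent space of $\Sigma$ there. It follows that $\ell_Z=\sigma(\bar\xi^T\xi-\tau)$ for some real $\sigma$.

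Evaluating at $(\tau,\xi)=(1,0)$ gives $\sigma=\tau(y)+O(\kappa)$, uniformly in $\bar x$ and $z$. By compactness, $\tau(zz^T,0)$ has a positive minimum over unit vectors $z$. So $\sigma>0$ for small $\kappa$, and $Z/\sigma$ is the required matrix.

**(iii)** For $Z=I_{r+1}\oplus0$ we have $\ell_Z=-T+O(\kappa)$ on $\Sigma$, and $T$ has a positive minimum there. □

We combine this lemma with a chain of powers of the kind used in lower bounds for Łojasiewicz exponents [10].

**Theorem 4.4.** *Let $m\ge\binom{r+2}{2}$ and $N\ge2$. There is a program (SDP) with $m$ variables, order at most $C_mN$, a linear objective and minimizer $a=0$, for which the following hold.*

*(i) Every linear objective has an exact multiplier of rank at most $r+1$ at $a$. The cone $B$ equals $\mathbb R^m\times\mathbb R_+$ and so is closed.*

*(ii) Condition (1) holds with matrices of rank at most $r$.*

*(iii) For $0<\varepsilon\le\frac18$,*
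$$\rho_r(\varepsilon)\ge\tfrac18\,(2\varepsilon)^{-N^{m-2}-1}.$$

*Proof.* Take $\kappa$ and $P_1$ from Lemma 4.3, and put
$$\beta=\xi_D^N,\qquad \alpha=\xi_1^2\beta^2+\sum_{j=1}^{D-1}\big(\xi_{j+1}-\kappa(1+\xi_0)\xi_j^N\big)^2 .$$
By Lemma 4.2, a pencil $P_2$ of order at most $C_mN$ realizes $\begin{pmatrix}\alpha&\beta\\ \beta&0\end{pmatrix}$.

Let $P_3(x)$ be the matrix of the form $\tau(s^2+|w|^2)+2s\,\xi^Tw$ in $(s,w)\in\mathbb R\times\mathbb R^{m-1}$. It is positive semidefinite on $\Sigma$. A functional $b_0\tau+b^T\xi$ that is nonnegative on $\Sigma$ has $b_0\ge|b|$, so the equations $s^2+|w|^2=b_0$ and $2sw=b$ are solvable. Thus:

$(*)$ Every linear functional that is nonnegative on $\Sigma$ equals $Tr[Z_3P_3(\cdot)]$ for some $Z_3\succeq0$ of rank at most one.

Define
$$f(x)=-\tau,\qquad F(x)=F_0+\big(P_1(x)\oplus P_2(x)\oplus P_3(x)\big),$$
where the only nonzero entry of $F_0$ is a one in the second diagonal position of the second block. For $Z$ with diagonal blocks $Z_1,Z_2,Z_3$, put $\ell_i=Tr[Z_iP_i(\cdot)]$. Then $\hat F^*(Z)$ is the functional $\ell_1+\ell_2+\ell_3$.

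**(i)** Given a linear functional $g$, take $Z_2=0$ and let $Z_1$ be a large multiple of the matrix in Lemma 4.3(iii). Then $g-\ell_1\ge0$ on $\Sigma$, and $(*)$ supplies $Z_3$ with $\ell_3=g-\ell_1$. This gives an exact multiplier of rank at most $r+1$. Since $F_0\succeq0$, the point $0$ is a minimizer and $B$ has the stated form.

**(ii)** For small $t>0$, the implicit function theorem gives a solution $\bar x\in\Sigma$ of (4) with $\bar\xi_1=t$ and $\bar\xi_0$ near $1$. At this point, $\beta>0$ and $\alpha=t^2\beta^2$. Let $Z_2$ be the lift at $\bar x$ of $pp^T$, where $p=(1/(t\beta),-2t)$. Then $\ell_2(\bar x)=-3$, so $-\tau-\ell_2$ is positive at $\bar x$.

The functional $\tau-\bar\xi^T\xi$ is zero at $\bar x$ and positive elsewhere on $\Sigma$. By compactness, for large $R$,
$$-\tau-\ell_2+R(\tau-\bar\xi^T\xi)\ge0\quad\text{on }\Sigma .$$
Choose $Z_3$ by $(*)$ so that $\ell_3$ is this functional. Choose $Z_1$ by Lemma 4.3(ii) so that $\ell_1=R(\bar\xi^T\xi-\tau)$. We obtain $Z\succeq0$ of rank at most $r$ with $\ell_1+\ell_2+\ell_3=-\tau$ and $Tr[ZF_0]=4t^2$. Now let $t\to0$.

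**(iii)** Let $Z$ be an $\varepsilon$-multiplier of rank at most $r$. By Lemma 4.3(i), there is $x\in\Sigma$ with $\ell_1(x)\ge0$. Also $\ell_3(x)\ge0$ and $|x|=\sqrt2$. Hence
$$\ell_2(x)\le-1+\sqrt2\,\varepsilon\le-\tfrac12 .$$
Let $s\ge0$ be the square root of the first diagonal entry of $Z_2$. The second diagonal entry is at most $\varepsilon$. By (3), with $\alpha$ and $\beta$ evaluated at $x$,
$$\alpha s^2+\tfrac12\le2|\beta|\sqrt\varepsilon\,s .$$
It follows that
$$\beta\ne0,\qquad s^2\ge\frac1{16\varepsilon\beta^2},\qquad\alpha\le2\varepsilon\beta^2. \tag{5}$$
The last inequality gives $\xi_1^2\le2\varepsilon$. Since $\kappa\le\frac14$ and $\varepsilon\le\frac18$, it also gives
$$|\xi_{j+1}|\le\tfrac12|\xi_j|^N+\tfrac12|\beta|\qquad(1\le j<D).$$
If $|\beta|\le|\xi_{j+1}|$, this yields $|\xi_{j+1}|\le|\xi_j|^N\le|\xi_j|$, and so $|\beta|\le|\xi_j|$. We have $|\beta|\le|\xi_D|$, so downward induction gives $|\xi_{j+1}|\le|\xi_j|^N$ for $1\le j<D$. Therefore
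$$\beta^2\le|\xi_1|^{2N^D}\le(2\varepsilon)^{N^D}.$$
The assertion follows from (5) and $Tr[Z]\ge s^2$. □

**Corollary 4.5.** *For fixed $m$ and $r$, the number $\Gamma(m,n,r)$ is bounded in $n$ if and only if $m<\binom{r+2}{2}$. Otherwise there is $c_m>0$ such that $c_mn^{m-2}\le\Gamma(m,n,r)\le(rn)^m$ for all large $n$.*

*Proof.* In Theorem 4.4 we have $N^{m-2}<\gamma_r<\infty$. Take $N=\lfloor n/C_m\rfloor$, and combine this with Corollary 3.2 and Theorem 3.3. □

Note that closedness of $B$ in Theorem 4.4 cannot be strengthened to strict feasibility. If $F(x_0)\succ0$ and $f$ is linear, the identity
$$Tr[ZF(x_0)]=Tr[ZF(a)]+\hat F^*(Z)^T(x_0-a)$$
bounds all $1$-multipliers. Every finite $\gamma_r$ is then zero.

## 5. Programs with a Fixed Matrix Order

Without a rank restriction, Corollary 3.2 allows about one squaring for each row of the matrix. We now show that rank $r$ allows a number of squarings per row proportional to $r$. The arrangement of products below is modelled on Strassen's extraction of independent products from a matrix product [16].

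**Theorem 5.1.** *Let $b,h\ge1$ be integers with $2h-1\le r$, and put $n=r+2bh+3$. There is a program (SDP) of order $n$, with at most $2rn$ variables and a linear objective, for which $\gamma_r=2^{bh^2}$ at the minimizer $a=0$.*

*Proof.* Put $L=bh^2$. Number the triples $(j,p,q)$, where $1\le j\le b$ and $1\le p,q\le h$, from $0$ to $L-1$ in the lexicographic order of $(j,p,-q)$. For $y=(y_0,\dots,y_L)$, write $y_{jpq}=y_l$ when $(j,p,q)$ has number $l$. With the standard basis $e_1,\dots,e_r$ of $\mathbb R^r$, define
$$v_{jp}=\sum_qy_{jpq}e_{p+q-1},\qquad w_{jq}=\sum_py_{jpq}e_{p+q-1},$$
$$v_*=y_0e_1,\qquad w_*=y_Le_1 .$$
Let $V(y)$ be the matrix with these $2bh+2$ rows. The linear map $V$ is injective; fix a linear left inverse $\pi$.

We have $\langle v_{jp},w_{jq}\rangle=\sum_d y_{j,p,q+d}\,y_{j,p+d,q}$, summed over the admissible indices. If $d>0$, the second factor comes later than $y_{jpq}$. If $d<0$, the first factor does. With $M_l=\max_{i\ge l}|y_i|$, it follows that
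$$|\langle v_{jp},w_{jq}\rangle-y_l^2|\le hM_0M_{l+1}. \tag{6}$$

Regard $Z$ as the Gram matrix of the $r$ rows of a matrix $E$, the $2bh+2$ rows $\tilde v_{jp},\tilde w_{jq},\tilde v_*,\tilde w_*$ of a matrix $W$, and one more vector $s$. Put $\omega=|E|^2/r$, $Y=\pi(WE^T)$ and $\kappa=1/(8h)$. Consider the equations
$$EE^T=\omega I,\qquad WE^T=V(Y),\qquad|W|^2+|s|^2=\kappa^2\omega,$$
$$\langle\tilde v_{jp},\tilde w_{jq}\rangle=Y_{l+1}\quad(0\le l<L),\qquad\langle\tilde v_*,\tilde w_*\rangle=0,\qquad Y_L=1 .$$
They are linear in $Z$, and their number is $\binom{r+1}2+r(2bh+2)+L+3\le2rn$. Write them as $\hat F^*(Z)=c$, and take $F_0=0$ and $f(x)=c^Tx$.

We first construct multipliers. For small $t>0$, the implicit function theorem solves the $L$ equations $y_{l+1}=\langle v_{jp},w_{jq}\rangle$ with $y_0=t$ and $y=O(t)$. By (6), $M_{l+1}\le2M_l^2$, and hence $M_l=|y_l|$. Using (6) again gives $y_{l+1}=(1+O(t))y_l^2$. So $y_L>0$ and $y_L\asymp t^{2^L}$.

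Take $\omega=1/y_L$, $E=\sqrt\omega\,I$ and $W=\sqrt\omega\,V(y)$, and choose $s\in\mathbb R^r$ to satisfy the third equation. The only nonzero residual is $\langle\tilde v_*,\tilde w_*\rangle=t$. Thus (1) holds, $0$ is a minimizer, and $\rho_r(t)=O(t^{-2^L})$.

Conversely, let $Z$ be an $\varepsilon$-multiplier of rank at most $r$, with $\varepsilon$ small, and take its Gram vectors in $\mathbb R^r$. Since $1-\varepsilon\le Y_L=O(|W||E|)=O(\omega+\varepsilon)$, the number $\omega$ is bounded away from zero. So $\delta:=\varepsilon/\omega=O(\varepsilon)$. Put $y=Y/\omega$. After an orthogonal change of basis,
$$E/\sqrt\omega=I+O(\delta),\qquad W/\sqrt\omega=V(y)+O(\delta),\qquad M_0\le2\kappa .$$
The last two equations give $y_0y_L=O(\delta)$ and $y_L\ge1/(2\omega)$, so $y_0=O(\varepsilon)$. The equations for $Y_{l+1}$, together with (6), give
$$M_{l+1}\le M_l^2+\tfrac14M_{l+1}+O(\delta),$$
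and so $M_{l+1}\le2M_l^2+O(\delta)$. In particular, $M_0\le|y_0|+\frac12M_0+O(\delta)$, whence $M_0=O(\varepsilon)$. By induction,
$$\frac1{2\omega}\le M_L=O\big(\varepsilon^{2^L}+\varepsilon/\omega\big).$$
For small $\varepsilon$ this gives $1/\omega=O(\varepsilon^{2^L})$. Since $Tr[Z]\ge r\omega$, we conclude that $\gamma_r=2^L$. □

**Corollary 5.2.** *If $n\ge18$, $r\le n/2$ and $m\ge2rn$, then $2^{rn/48}\le\Gamma(m,n,r)\le3^{rn}$.*

*Proof.* Take $h=\lceil r/4\rceil$ and $b=\lfloor(n-r-3)/(2h)\rfloor$. Then $2h-1\le r$ and $2h\le n/4+3/2\le n-r-3$. Hence $b\ge(n-r-3)/(4h)\ge n/(12h)$, and so $bh^2\ge rn/48$. Apply Theorems 5.1 and 3.3. □

We have not closed the factor $n^2$ between the bounds of Corollary 4.5, nor found the best constant in the exponent of Corollary 5.2.
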